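# Sharp Imbalance Thresholds for EM with Learned Weights in Overspecified Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-component mixture is fitted to data with one component, unbalanced mixing weights speed up the Expectation-Maximization (EM) algorithm. For symmetric mixed linear regression (2MLR), Luo and Hashemi showed that any initial imbalance $\beta_0>0$ gives population EM a linear rate. They also showed that a *fixed* imbalance $\beta_0\gg(d/n)^{1/4}$ lowers the statistical error from $(d/n)^{1/4}$ to $\beta_0^{-1}\sqrt{d/n}$. We determine how much of this benefit survives when EM learns the weights.

At the population level (Theorem 5.1), accuracy $\epsilon$ takes $\Theta(b^{-2}\log(1+b^2/\epsilon^2))$ iterations, where $b$ is the limiting imbalance. We find $b\asymp\beta_0^{3/2}$ for 2MLR, $b=e^{-\Theta(1/\beta_0^2)}$ for the Gaussian mixture model (2GMM), and $b=0$ for small $\beta_0$ when the kurtosis is below the Gaussian value.

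At the finite-sample level (Theorem 6.1), the threshold on $\beta_0$ rises to $(d/n)^{1/6}$ for 2MLR and to $\|\theta^0\|\sqrt{2/\log(n/d)}$ for 2GMM. Below it, every iterate has error $\Omega((d/n)^{1/4})$, so no stopping rule helps. Above it, the error reaches a plateau at $(1+o(1))b^{-1}\sqrt{d/n}$. Finally, we show that the exponential loss is the worst possible over regression designs, and that $\pm1$ covariates attain it.

## 1 Introduction

A mixture model is overspecified when it has more components than the distribution of the data. Its Fisher information can then be singular, which makes EM slow and its estimates inaccurate. In symmetric two-component models, the singularity in the regression parameters occurs only at equal weights. This suggests a cheap remedy: start from unequal weights.

However, EM updates the weights too, and the update pulls them toward balance. The goal of this paper is to find how much imbalance is lost, and hence how much is needed at the start.

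### 1.1 Related Work

For 2GMM with fixed weights, Dwivedi et al. (2020) discovered the contrast between balanced and unbalanced fits. Their Section 5.1 also gives fast convergence with learned weights from a sufficiently unbalanced start. Near-minimax guarantees with known weights are due to Wu and Zhou (2021) and Weinberger and Bresler (2022) for 2GMM, and to Kwon et al. (2021) for balanced 2MLR. With fixed weights, the critical imbalance is $(d/n)^{1/4}$ up to logarithms.

With learned weights, Xu et al. (2018) proved global convergence for 2GMM from a balanced start when the signal is nonzero. Balanov and Bendory (2026) proved global convergence for univariate Gaussian mixtures. They also found exponentially slow escape from a suboptimal saddle of a well-separated three-component mixture. The slowdown studied here occurs next to a global optimum and involves no separation.

The closest work is Luo and Hashemi (2026), whose setting we adopt. Their Theorem 5.1 gives $O(\log(1/\epsilon))$ population iterations, with a constant governed by $b$. For initial norm $\alpha_0<0.1$ and $\beta_0<\sqrt{2/5}$, they obtain

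$$-\frac{\alpha_0^2}{300\,\beta_0^{20}}\le\log\frac b{\beta_0}\le-\frac{\alpha_0^2}4.\tag{1}$$

This leaves open whether the loss is a constant factor or exponential. Their finite-sample Theorem 6.1 assumes fixed weights, although their Section 3.2 describes its threshold as a condition on the initialization. We show that this threshold does not extend to learned weights.

We use several earlier ideas. Our one-step expansion refines Proposition 4.4 of Luo and Hashemi (2026). Nearly conserved quantities are a familiar tool for gradient descent on overparameterized models (Du et al., 2018). The view of EM near the origin as a power iteration appears in Daskalakis et al. (2017) and Wu and Zhou (2021).

### 1.2 Technical Overview

Section 2 defines the models, and Section 3 gives two examples. Section 4 derives an approximate conservation law. Sections 5 and 6 treat population and finite-sample EM, and Section 7 treats other designs. Proofs are in the appendices. Our contributions are as follows.

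- We close the gap in (1) and obtain matching upper and lower bounds on the number of iterations, jointly in $\beta_0$ and $\epsilon$.
- We locate the finite-sample threshold for learned weights. Below it, we prove a lower bound that holds for all iterations at once.
- We identify the worst dependence on $\beta_0$ over regression designs and give an example attaining it in every dimension.

| | Fixed weights (earlier work) | Learned, 2MLR | Learned, 2GMM |
|---|---|---|---|
| Limiting imbalance $b$ | $\beta_0$ | $\Theta(\beta_0^{3/2})$ | $e^{-(1+o(1))\alpha_0^2/(2\beta_0^2)}$ |
| Time scale of linear convergence | $\beta_0^{-2}$ | $\beta_0^{-3}$ | $e^{(1+o(1))\alpha_0^2/\beta_0^2}$ |
| Threshold for beating error $(d/n)^{1/4}$ | $(d/n)^{1/4}$ | $(d/n)^{1/6}$ | $\alpha_0\sqrt{2/\log(n/d)}$ |

## 2 Problem Setup

We normalize the known noise variance to one. The fitted 2MLR model is

$$y\mid x\sim\pi(1)\,\mathcal N(\langle x,\theta\rangle,1)+\pi(2)\,\mathcal N(-\langle x,\theta\rangle,1).$$

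The truth is $\theta^*=0$, so $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(0,1)$ are independent. We set $v=yx$. In 2GMM, we fit $\pi(1)\mathcal N(\theta,I_d)+\pi(2)\mathcal N(-\theta,I_d)$ to $v\sim\mathcal N(0,I_d)$. In both models the imbalance is $\beta=\tanh\nu=\pi(1)-\pi(2)$.

The population results allow any $v$ with $v\overset d=-v$, $\mathbb Evv^\top=I_d$ and finite sixth moments. We call $v$ *spherical* if its law is orthogonally invariant, as in both models above. In that case $X$ denotes one coordinate of $v$.

**Notations.** We write $f\asymp g$ for $f=\Theta(g)$ and $f\ll g$ for $f=o(g)$. Constants may depend on $\|\theta^0\|$ and the law of $v$, but never on $\beta_0,t,\epsilon$ or $n$. For spherical $v$ they depend on its law only through $X$, so they are dimension-free for 2MLR and 2GMM.

### 2.1 EM Updates

Population EM sets $\theta^{t+1}=M(\theta^t,\nu_t)$ and $\beta_{t+1}=N(\theta^t,\nu_t)$, where

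$$M(\theta,\nu)=\mathbb E[\tanh(\langle v,\theta\rangle+\nu)v],\qquad N(\theta,\nu)=\mathbb E\tanh(\langle v,\theta\rangle+\nu).$$

Let $\mathbb E_n$ be the average over $n$ independent observations, which are reused at every iteration. Put $\hat\Sigma=\mathbb E_nxx^\top$ for 2MLR and $\hat\Sigma=I_d$ for 2GMM. Finite-sample EM uses

$$M_n=\hat\Sigma^{-1}\mathbb E_n[\tanh(\langle v,\theta\rangle+\nu)v],\qquad N_n=\mathbb E_n\tanh(\langle v,\theta\rangle+\nu).$$

By the ascent property of EM (Dempster et al., 1977), it never decreases the log-likelihood ratio

$$\ell_n(\theta,\nu)=\mathbb E_n\log\frac{\cosh(\langle v,\theta\rangle+\nu)}{\cosh\nu}-\frac12\theta^\top\hat\Sigma\theta.$$

### 2.2 Auxiliary Quantities

Unless stated otherwise, $\theta^0\ne0$ and $0<\beta_0\le1/2$. Define

$$\alpha_t=\|\theta^t\|,\quad u_t=\theta^t/\alpha_t,\quad A_t=\alpha_t^2,\quad B_t=\beta_t^2,\quad r_t=A_t/B_t,\quad\Delta_t=A_t(A_t+B_t).$$

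We drop the index for a generic point $(\theta,\nu)$. For population EM, let

$$b=\lim_t\beta_t,\qquad T(\epsilon)=\min\{t:\alpha_t\le\epsilon\}.$$

The normalized kurtosis in a unit direction $u$ is $\kappa(u)=\frac13\mathbb E\langle v,u\rangle^4\ge\frac13$, and $\kappa_t=\kappa(u_t)$. It is a constant $\kappa$ for spherical $v$, with $\kappa=3$ for 2MLR and $\kappa=1$ for 2GMM.

## 3 Motivating Examples

**Breaking the symmetry.** Take $\beta_0=(d/n)^{1/5}$ in 2MLR. With frozen weights, EM reaches error $O((d/n)^{3/10})$. With learned weights and the same data, Theorem 6.1 shows that the error never falls below $c(d/n)^{1/4}$.

**Random starts.** Start population EM for 2GMM at $\theta^0\sim\mathcal N(0,I_d)$ with weights $(0.9,0.1)$. Convergence is eventually linear. Yet by Corollary 5.3, for large $d$ the algorithm needs order $\epsilon^{-2}$ iterations, as it does from equal weights, until $\epsilon$ is exponentially small in $d$.

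## 4 Population EM Updates

In this section we expand one EM step and find a quantity that it nearly preserves.

**Fact 4.1 (One-Step Dynamics).** *For $\beta_0\in[0,1/2]$, we have $\beta_{t+1}=\rho_t\beta_t$ with $c\le\rho_t<1$ and $1-\rho_t\le A_t$. Moreover,*

$$A_{t+1}\asymp A_t,\qquad A_t-A_{t+1}\asymp\Delta_t,\qquad0\le B_t-b^2\le CA_t.\tag{2}$$

*There is $a_*>0$ such that, when $A_t\le a_*$,*

$$\log\frac{A_{t+1}}{A_t}=2\log(1-B_t)-2\kappa_tA_t+O(\Delta_t),\qquad\log\rho_t=-A_t+O(\Delta_t).\tag{3}$$

In particular, $A_t\to0$ and $\sum_{t\ge s}\Delta_t\le CA_s$. For $\kappa\ge1$, define

$$J_t=\log B_t-\Psi_\kappa(r_t),\qquad\Psi_\kappa(r)=\frac{\log(1+(\kappa-1)r)}{\kappa-1},\qquad\Psi_1(r)=r.$$

**Proposition 4.2 (Approximate Conservation Law).** *Suppose $\kappa(u)\ge\kappa\ge1$ for all $u$, and $A_s\le a_*$. Put $w_s=1$ if $\kappa>1$ and $w_s=1+r_s$ if $\kappa=1$. Then*

$$\log b^2\ge J_s-Cw_sA_s.$$

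*If $\kappa(u)\equiv\kappa$, then $|\log b^2-J_s|\le Cw_sA_s$. The constants $a_*$ and $C$ do not depend on $\theta^0$.*

**Remark.** For 2MLR with $\alpha_0^2\le a_*$, this replaces (1) by

$$\log\frac b{\beta_0}=-\frac14\log\Big(1+\frac{2\alpha_0^2}{\beta_0^2}\Big)+O(\alpha_0^2),$$

uniformly in $\beta_0\in(0,1/2]$.

## 5 Population Level Analysis

In this section we determine the limiting imbalance and the iteration complexity.

**Main Theorem 5.1 (Tight Complexity at Population Level).** *Let $v$ be spherical and fix $\alpha_0>0$. Uniformly over $\beta_0\in(0,1/2]$ and $\epsilon\in(0,\alpha_0/2]$,*

$$T(\epsilon)\asymp b^{-2}\log(1+b^2/\epsilon^2),\tag{4}$$

*where the right side means $\epsilon^{-2}$ if $b=0$. The limit $b$ behaves as follows.*

*(polynomial loss) If $\kappa>1$, then $b\asymp\beta_0^{\kappa/(\kappa-1)}$, and the ratio converges as $\beta_0\to0$. For 2MLR, $T(\epsilon)\asymp\beta_0^{-3}\log(1+\beta_0^3/\epsilon^2)$.*

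*(exponential loss) If $\kappa=1$, then $\log(1/b)\asymp\beta_0^{-2}$. For 2GMM, $\beta_0^2\log(1/b)\to\alpha_0^2/2$ as $\beta_0\to0$.*

*(total loss) If $\kappa<1$, then $b=0$ for all sufficiently small $\beta_0$.*

**Remark.** Imbalance gives no gain in order until $\epsilon<b$. The last case includes 2GMM fitted to any symmetric univariate data with variance one, kurtosis below three and finite sixth moment, such as uniform data. Gaussian data therefore lie exactly on the boundary of the class where every unbalanced start converges linearly.

**Intuitive Explanation of Theorem 5.1.** Near the origin, EM follows the flow $\dot\alpha=-\alpha(\beta^2+\kappa\alpha^2)$, $\dot\beta=-\alpha^2\beta$. While $\beta\ll\alpha$, the imbalance shrinks like $\beta_0\alpha^{1/\kappa}$. Linear convergence begins when $\alpha$ falls to the level of $\beta$. For $\kappa>1$, this happens at $\beta_0^{\kappa/(\kappa-1)}$. For $\kappa=1$ the two shrink at the same leading rate, and for $\kappa<1$ the imbalance shrinks faster.

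**Proof Sketch of Theorem 5.1.** We linearize the first $s$ steps in $\beta_0$, apply Proposition 4.2 at time $s$, and let $s\to\infty$. For 2GMM, Stein's identity shows that the linearized steps preserve $\alpha/\beta$ exactly. The next fact gives (4). Details are in Appendix B.

**Fact 5.2 (Iteration Count).** *Equation (4) holds whether or not $v$ is spherical. Also, $A_t\le C/(t+1)$ for all $t$, and $A_t\ge c_K/(t+1)$ whenever $b^2t\le K$.*

**Corollary 5.3 (Random Starts).**

*(a) Let $\beta_0$ be uniform on $(0,1/2]$. As $\epsilon\to0$, $\mathbb ET(\epsilon)\asymp\epsilon^{-4/3}$ for 2MLR, and $\mathbb ET(\epsilon)\asymp\epsilon^{-2}/\sqrt{\log(1/\epsilon)}$ for 2GMM.*

*(b) In 2GMM, fix any $\nu_0>0$ and let $\alpha_0\to\infty$. Then $\log(1/b)\sim\alpha_0^2/(2\nu_0^2)$. In particular, $\theta^0\sim\mathcal N(0,I_d)$ gives $b=\exp(-(1+o_{\mathbb P}(1))d/(2\nu_0^2))$ as $d\to\infty$.*

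## 6 Finite-Sample Level Analysis

In this section we show that the population limit $b$ governs the statistical error. We consider 2MLR and 2GMM with

$$d\to\infty,\qquad n\gg d\log^{12}n,\qquad\beta_0\to0,$$

and a deterministic $\theta^0$ of fixed norm $\alpha_0>0$. Write $\omega=\sqrt{d/n}$. Unbarred iterates now belong to finite-sample EM. Barred iterates belong to population EM from the same start, and $b=\lim_t\bar\beta_t$.

**Main Theorem 6.1 (Imbalance Threshold for Learned Weights).** *With probability tending to one, the following hold.*

*(below threshold) If $b\ll(d/n)^{1/4}$, then for absolute constants $c,C>0$,*

$$c(d/n)^{1/4}\le\inf_{t\ge0}\|\theta^t\|\le C(d/n)^{1/4}.$$

*(above threshold) If $b\gg(d/n)^{1/4}$, put $T_1=\lceil3b^{-2}\log(b^2/\omega)\rceil$, and take any deterministic $T_2$ with $T_1\le T_2\ll b^2n/d$. Then*

$$\min_{t\le T_2}\|\theta^t\|\qquad\text{and}\qquad\max_{T_1\le t\le T_2}\|\theta^t\|$$

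*both equal $(1+o(1))\,b^{-1}\sqrt{d/n}$. One may take $T_2=\lceil\sqrt{n/d}\,\rceil$.*

**Remark.** Theorem 5.1 turns these into conditions on the start.

- For 2MLR, the two cases are $\beta_0\ll(d/n)^{1/6}$ and $\beta_0\gg(d/n)^{1/6}$. In the second, the error is of exact order $\beta_0^{-3/2}\sqrt{d/n}$.
- For 2GMM, let $\beta_0=\gamma\alpha_0/\sqrt{\log(n/d)}$ with $\gamma$ fixed. The two cases hold for $\gamma<\sqrt2$ and $\gamma>\sqrt2$. In the second, the error is $(d/n)^{1/2-1/(2\gamma^2)+o(1)}$.

**Intuitive Explanation of Theorem 6.1.** The remaining imbalance contracts $\theta$ at rate $b^2$, while noise in the sample second moments expands it at rate $\omega$. When the noise wins, EM fits it and reaches a likelihood above $0.6\,d/n$. Estimates of norm $o((d/n)^{1/4})$ have likelihood at most $(0.5+o(1))\,d/n$, whatever their weights. Since EM ascends, it can never reach them afterwards.

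**Proof Sketch of Theorem 6.1.** Proposition 6.4 couples the sample and population trajectories for $o(1/\omega)$ steps. Above threshold, this is long enough for the weights to settle, and the iteration becomes an affine contraction. Below threshold, the imbalance becomes negligible, and Proposition 6.3 lets us follow EM until its likelihood passes $0.6\,\omega^2$. Appendix C proves the three propositions below, and Appendix D proves the theorem.

Put $g=\hat\Sigma^{-1}\mathbb E_nv$, $W=\mathbb E_nvv^\top-\hat\Sigma$ and $L=\log^2n$.

**Proposition 6.2 (Uniform Expansions).** *With probability tending to one, $\|g\|=(1+o(1))\omega$ and $\|W\|\le C\omega$. Moreover, for all $\alpha\le\alpha_0+1$ and $\nu\in\mathbb R$,*

$$M_n=M+\beta g+(1-B)W\theta+O(\mathcal E),\qquad N_n=N+(1-B)\langle g,\theta\rangle+O(\mathcal E),\tag{5}$$

*where $\mathcal E=L\omega\alpha(\alpha+\omega)$. For each fixed $K$, uniformly over $A\le K\omega$ and $\nu\in\mathbb R$,*

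$$\ell_n=\beta\langle g,\theta\rangle-\tfrac12BA+\tfrac12\theta^\top W\theta-\tfrac\kappa4A^2+O(BA(A+\omega))+o(\omega^2).\tag{6}$$

**Remark.** With frozen weights, (2) and (5) give $\alpha_{t+1}\le(1-c\beta_0^2+C\omega)\alpha_t+2\beta_0\omega$. So the known error $O(\omega/\beta_0)$ for $\beta_0\gg\sqrt\omega$ holds on a reused sample too. The loss in Theorem 6.1 comes from learning the weights.

Let $\mu$ be the semicircle law on $[-\lambda,\lambda]$, where $\lambda=2\sqrt2$ for 2MLR and $\lambda=2$ for 2GMM. Define

$$q(s)=\frac{\int xe^{2sx}\,d\mu(x)}{\int e^{2sx}\,d\mu(x)},\qquad\tilde u_t=\frac{e^{tW}u_0}{\|e^{tW}u_0\|}.$$

**Proposition 6.3 (Power Iteration).** *For each fixed $H$, uniformly over $0\le t\le H/\omega$,*

$$\langle g,\tilde u_t\rangle=o_{\mathbb P}(\omega),\qquad\tilde u_t^\top W\tilde u_t=\omega\,q(\omega t)+o_{\mathbb P}(\omega).$$

**Proposition 6.4 (Coupling).** *Suppose $T\to\infty$, $\omega T\to0$ and $b^2T\le K$ for a fixed $K$. On the event of Proposition 6.2, uniformly over $t\le T$,*

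$$|\alpha_t-\bar\alpha_t|+|\beta_t-\bar\beta_t|=o(\sqrt\omega),\qquad\|u_t-u_0\|=o(1).$$

## 7 Discussions on Extensions

### 7.1 The Worst Regression Design

We return to population EM and allow non-Gaussian covariates.

**Theorem 7.1 (General Designs).** *Let $v=yx$, where $y\sim\mathcal N(0,1)$ is independent of $x$, $\mathbb Exx^\top=I_d$, and $x$ has finite sixth moments. Fix $d$ and $\theta^0\ne0$, and allow constants to depend on both.*

*(a) For all $\beta_0\in(0,1/2]$, $b\ge\exp(-C/\beta_0^2)$.*

*(b) If $x$ is uniform on $\{\pm1\}^d$ and $\theta^0$ has a unique coordinate of largest absolute value, then also $b\le\exp(-c/\beta_0^2)$.*

**Remark.** Thus the exponent $20$ in (1) can be lowered to $2$ for every such design, and no smaller exponent works for all designs. Part (b) covers almost every start. By Fact 5.2, it gives exponentially many iterations before linear convergence begins. The reason is that EM turns toward a coordinate axis, along which $v$ is exactly Gaussian. See Appendix E.

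### 7.2 Limitations

Theorem 6.1 does not cover the window $b\asymp(d/n)^{1/4}$ or bounded $d$. Above threshold, it makes no claim after $T_2$, when sampling noise may move the weights. The lower bound below threshold has no time restriction.

## 8 Conclusions

EM with learned weights loses imbalance as it shrinks the regression parameters, and the kurtosis of the data determines how much. For overspecified 2MLR, the time scale of linear convergence is $\beta_0^{-3}$ and the statistical threshold is $(d/n)^{1/6}$. For Gaussian mixtures and $\pm1$ designs, the time scale is exponential in $\beta_0^{-2}$. A small imbalance delivers the known fixed-weight guarantees only if it is protected from the weight update.

## References

- Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Annals of Probability*, 1988.
- A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
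- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 2020.
- J. Kwon, N. Ho and C. Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. *AISTATS*, 2021.
- Z. Luo and A. Hashemi. Characterizing evolution in Expectation-Maximization estimates for overspecified mixed linear regression. *TMLR*, 2026. arXiv:2508.10154.
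- N. Weinberger and G. Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. *JMLR*, 2022.
- Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*, 2021.
- J. Xu, D. Hsu and A. Maleki. Benefits of over-parameterization with EM. *NeurIPS*, 2018.

# Appendices

Appendices A and B prove the population results, C and D the finite-sample results, and E the extension to general designs.

## A Proofs for Population EM Updates

### A.1 Proof of Fact 4.1

Put $z=\langle v,\theta\rangle$ and $\tau=\tanh z$, with $\theta\ne0$. The addition formula gives

$$\tanh(z+\nu)=\frac{\beta(1-\tau^2)+(1-B)\tau}{1-B\tau^2}.$$

By the symmetry of $v$, we have $\langle M,\theta\rangle>0$ and $N=\rho\beta$, where

$$\rho=1-(1-B)\,\mathbb E\frac{\tau^2}{1-B\tau^2}\in(0,1).$$

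Hence $1-\rho\le\mathbb E\tau^2\le A$. For $B\le1/4$, also $1-\rho=(1-B)A+O(A^2)$.

The coordinates of $v$ are centered and orthonormal. Bessel's inequality therefore gives

$$\|M\|^2\le\operatorname{Var}\tanh(z+\nu)<\operatorname{Var}z=A.$$

Taylor's theorem and symmetry give, uniformly in $\nu\in\mathbb R$,

$$M=(1-B)\theta-\tfrac13(1-B)(1-3B)\,\mathbb E[z^3v]+O(\alpha^5).\tag{7}$$

For $B\le1/4$, it follows that $\|M\|^2=A(1-B)^2(1-2\kappa(u)A+O(\Delta))$. These expansions prove (3) for small $a_*$.

They also show that $\rho\ge c$, $\|M\|^2\asymp A$ and $A-\|M\|^2\asymp\Delta$ when $A\le a_*$. On $a_*\le A\le A_0$, the same bounds follow from the strict inequalities above and compactness. Finally,

$$B_t-B_{t+1}\le2A_tB_t\le C(A_t-A_{t+1}),$$

and summing gives the last part of (2). ∎

### A.2 Proof of Proposition 4.2

Let $t\ge s$. By (3),

$$\delta_t:=\log\frac{r_{t+1}}{r_t}=2\log(1-B_t)-2(\kappa_t-1)A_t+O(\Delta_t).\tag{8}$$

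Since $\kappa_t\ge1$, we have $\delta_t\le C\Delta_t$, and so $r_t\le Cr_s$. Expanding the logarithm,

$$\delta_t=-2B_t(1+(\kappa-1)r_t)-2(\kappa_t-\kappa)A_t+O((A_t+B_t)^2).$$

The function $f(x)=\Psi_\kappa(e^x)$ satisfies $0\le f''\le f'$. Put $f'_t=f'(\log r_t)=r_t/(1+(\kappa-1)r_t)$. Then

$$\Psi_\kappa(r_{t+1})-\Psi_\kappa(r_t)=f'_t\big(\delta_t+O(\delta_t^2)\big)=-2A_t-2f'_t(\kappa_t-\kappa)A_t+O\big(f'_t(A_t+B_t)^2\big).$$

The error term satisfies

$$f'_t(A_t+B_t)^2=\frac{1+r_t}{1+(\kappa-1)r_t}\,\Delta_t\le Cw_s\Delta_t.$$

Subtracting from $\log(B_{t+1}/B_t)=-2A_t+O(\Delta_t)$ yields

$$J_{t+1}-J_t=2f'_t(\kappa_t-\kappa)A_t+O(w_s\Delta_t).$$

Summing gives $\log B_t\ge J_t\ge J_s-Cw_sA_s$, which is the first claim. In particular $b>0$, so $r_t\to0$ and $J_t\to\log b^2$. When $\kappa_t\equiv\kappa$, the same sum gives the two-sided bound. Only estimates on $A\le a_*$ were used, so the constants do not depend on $\theta^0$. ∎

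## B Proofs for Population Level Analysis

### B.1 Proof of Fact 5.2

By (2),

$$\frac1{A_{t+1}}-\frac1{A_t}\asymp\frac{A_t+B_t}{A_t}\asymp1+\frac{b^2}{A_t}.$$

Iterating gives $c(t+1)\le1/A_t\le C(t+1)e^{Cb^2t}$. This proves both bounds on $A_t$, and (4) when $b=0$.

If $b>0$, each step increases $\log(1+b^2/A_t)$ by $\Theta(b^2)$. For $\epsilon\le\alpha_0/2$, the total increase required is

$$\log(1+b^2/\epsilon^2)-\log(1+b^2/\alpha_0^2)\asymp\log(1+b^2/\epsilon^2).$$

This is at least $cb^2$, so rounding the number of steps affects only the constant. ∎

### B.2 Proof of Theorem 5.1

By Fact 5.2, $A_s\le a_*$ for all large $s$, uniformly in $\beta_0$. Let $a_s$ be the value of $\alpha_s$ when $\beta_0=0$, and put

$$p_s=\prod_{t<s}\mathbb E\operatorname{sech}^2(a_tX).$$

For fixed $s$, continuity gives $\alpha_s\to a_s$ and $\beta_s/\beta_0\to p_s$ as $\beta_0\to0$. Also, $a_s\to0$ as $s\to\infty$.

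**Case $\kappa>1$.** Here

$$J_s=\frac\kappa{\kappa-1}\log B_s-\frac1{\kappa-1}\log\big(B_s+(\kappa-1)A_s\big).$$

So $J_s-\frac\kappa{\kappa-1}\log B_0$ has a finite limit as $\beta_0\to0$. By Proposition 4.2, the upper and lower limits of $\log b^2-\frac\kappa{\kappa-1}\log B_0$ are finite and differ by $O(a_s^2)$. Letting $s\to\infty$ shows that they agree.

**Case $\kappa=1$.** By Proposition 4.2, the upper and lower limits of $\beta_0^2\log(1/b^2)$ are both $(a_s/p_s)^2(1+O(a_s^2))$. Taking $s$ large shows that they are positive, finite and equal. If $X$ is Gaussian, Stein's identity gives

$$a_{t+1}=\mathbb E[X\tanh(a_tX)]=a_t\,\mathbb E\operatorname{sech}^2(a_tX).$$

Hence $a_s/p_s=\alpha_0$ for every $s$, which identifies the limit.

In both cases, Proposition 4.2 bounds $b$ away from zero when $\beta_0$ is bounded away from zero. Since $b\le1/2$, the two-sided estimates hold on all of $(0,1/2]$.

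**Case $\kappa<1$.** Put $r_*=2/(1-\kappa)$. Equation (8) holds for any $\kappa$. If $r_t\ge r_*$ and $A_t$ is small enough, it gives

$$\delta_t=2(1-\kappa)A_t-2B_t+O(A_t^2)\ge(1-\kappa)A_t-CA_t^2\ge0.$$

Fix $s$ so that $A_s$ is this small for every $\beta_0$. For small $\beta_0$ we have $r_s\ge r_*$. By induction, $B_t\le A_t/r_*$ for all $t\ge s$, and so $b=0$. ∎

### B.3 Proof of Corollary 5.3

(a) For 2MLR, substitute $\beta_0=\epsilon^{2/3}x$ to get

$$\mathbb ET(\epsilon)\asymp\epsilon^{-4/3}\int_0^{\epsilon^{-2/3}/2}x^{-3}\log(1+x^3)\,dx\asymp\epsilon^{-4/3}.$$

For 2GMM, if $\beta_0\le c/\sqrt{\log(1/\epsilon)}$, then $b\le\epsilon$ and $T(\epsilon)\asymp\epsilon^{-2}$. If $\beta_0\ge C/\sqrt{\log(1/\epsilon)}$, then $b\ge\sqrt\epsilon$ and $T(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$. In between, $T(\epsilon)=O(\epsilon^{-2})$. Integrating gives the claim.

(b) Let $\phi$ be the standard normal density. By dominated convergence, $\alpha_1\to\sqrt{2/\pi}$ and

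$$\alpha_0\beta_1=\int[\tanh(z+\nu_0)-\tanh z]\,\phi(z/\alpha_0)\,dz\to\nu_0\sqrt{2/\pi}.$$

The argument for $\kappa=1$ in B.2 is unchanged if the initial norm converges to a positive limit. Applying it from time one gives $\log(1/b)\sim\alpha_1^2/(2\beta_1^2)\sim\alpha_0^2/(2\nu_0^2)$. ∎

## C Bounds for Finite-Sample Level Analysis

### C.1 Proof of Proposition 6.2

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|\xi|^k\le k!\,VD^{k-2}/2$ for all integers $k\ge2$, then with probability at least $1-2e^{-s}$,

$$|(\mathbb E_n-\mathbb E)\xi|\le\sqrt{2Vs/n}+Ds/n.$$

Write $v=yx$ in both models, with $y\equiv1$ for 2GMM. Let $\iota$ be the indicator of $\{y^2\le20\log n,\ \|v\|^2\le n\}$. For large $n$, $\mathbb P(\iota=0)\le3n^{-10}$. So with probability tending to one, $\iota=1$ on the whole sample. By Cauchy–Schwarz, multiplying by $\iota$ changes each expectation below by $O(n^{-5})$.

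**Step 1: Linear terms.** For a unit vector $u$, the variable $\iota\langle v,u\rangle^2$ has bounded fourth moment and $L^k$ norm at most $Ck\log n$. The inequality

$$\mathbb E|\xi|^k\le\|\xi\|_4^2\,\|\xi\|_{2k-4}^{k-2}\qquad(k\ge3)\tag{9}$$

gives Bernstein's condition with $V=C$ and $D=C\log n$. Take $s=Cd$ and a union bound over a $1/4$-net of the sphere. This gives

$$\|\mathbb E_nvv^\top-I\|\le C(\omega+\omega^2\log n)\le C'\omega.$$

The case $y\equiv1$ gives $\|\hat\Sigma-I\|\le C\omega$, so $\|W\|\le C\omega$. Given the responses, $\mathbb E_nv\sim\mathcal N(0,\mathbb E_n[y^2]I_d/n)$. Hence $\|\mathbb E_nv\|=(1+o(1))\omega$ and $g=\mathbb E_nv+O(\omega^2)$.

**Step 2: The remainder.** Put $h_\nu(z)=\tanh(z+\nu)-\beta-(1-B)z$, so that $|h_\nu(z)|\le\min(|z|,z^2)$. For unit vectors $u\in\mathbb R^d$ and $w\in\mathbb R^{d+1}$, let

$$\xi=\iota\,\alpha^{-1}h_\nu(\alpha\langle v,u\rangle)\,\langle(v,1),w\rangle.$$

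Then $\|\xi\|_4\le C\alpha$ and $\|\xi\|_k\le Ck\log n$. By (9), Bernstein's condition holds with $V=C\alpha^2$ and $D=C\log n$. The formula

$$\alpha^{-1}h_\nu(\alpha z)=z\int_0^1\big[\operatorname{sech}^2(a\alpha z+\nu)-\operatorname{sech}^2\nu\big]\,da$$

shows that $\xi$ is $Cn^{3/2}$-Lipschitz in $(\alpha,u,w,\nu)$. It also shows that $|\xi|\le Cne^{-n}$ when $|\nu|>n$.

The parameters with $|\nu|\le n$ have an $n^{-5}$-net of size $e^{Cd\log n}$. A union bound with $s=C'd\log n$ therefore gives, for all parameters simultaneously,

$$|(\mathbb E_n-\mathbb E)\xi|\le C\big(\alpha\omega\sqrt{\log n}+\omega^2\log^2n\big).$$

Multiplying by $\alpha$ and maximizing over $w$ yields $\|(\mathbb E_n-\mathbb E)[h_\nu(\langle v,\theta\rangle)(v,1)]\|\le C\mathcal E$.

**Step 3: Assembly.** The expansion of $N_n$ follows at once. For $M_n$, we have

$$\hat\Sigma M_n=M+\beta\,\mathbb E_nv+(1-B)(\mathbb E_nvv^\top-I)\theta+O(\mathcal E).$$

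Multiply by $\hat\Sigma^{-1}=I-(\hat\Sigma-I)+O(\omega^2)$ and use $M=(1-B)\theta+O(\alpha^3)$. This proves (5).

For spherical $v$, (7) reads

$$M=\big(1-B-\kappa A+O(A(A+B))\big)\theta.\tag{10}$$

Also $\ell_n(0,\nu)=0$, and

$$\nabla_\theta\ell_n=\hat\Sigma(M_n-\theta)=(M-\theta)+\beta\,\mathbb E_nv+W\theta+O(B\omega\alpha+\mathcal E).$$

Integrating along the segment from $0$ to $\theta$ gives (6), because $\alpha\mathcal E=O(L\omega^{5/2})=o(\omega^2)$. ∎

### C.2 Proof of Proposition 6.3

**Step 1: The spectrum.** We show that the empirical spectral law of $S=W/\omega$ converges to $\mu$ in probability. For 2GMM, this is the theorem of Bai and Yin (1988): if $d\to\infty$ and $d/n\to0$, the spectral law of $\sqrt{n/d}\,(\mathbb E_nvv^\top-I)$ tends to the semicircle law on $[-2,2]$.

For 2MLR we use the standard resolvent argument. Write $S=\sum_i\chi_ix_ix_i^\top$, where $\chi_i=(y_i^2-1)/\sqrt{nd}$. Fix $z$ with $\operatorname{Im}z>0$, and set

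$$G=(S-z)^{-1},\qquad\mathsf m=d^{-1}\operatorname{tr}G,\qquad Q=x_1^\top G_1x_1,$$

where $G_1$ is the resolvent with the first summand removed. The resolvent identity gives

$$|\operatorname{tr}(G-G_1)|\le C_z|\chi_1|\,\|x_1\|^2,\qquad x_1^\top Gx_1=Q-\chi_1Q^2+\chi_1^2Q^2\,x_1^\top Gx_1.$$

The first bound and the Efron–Stein inequality give $\operatorname{Var}\mathsf m=O(1/d)$. Given $G_1$, the variable $Q/d$ has mean $d^{-1}\operatorname{tr}G_1$ and variance $O(1/d)$. So $Q/d-\mathbb E\mathsf m\to0$ in $L^2$.

Now $\chi_1$ is independent of $Q$, with mean zero and variance $2/(nd)$. Taking traces in $I+zG=SG$ gives

$$1+z\,\mathbb E\mathsf m=\frac nd\,\mathbb E[\chi_1x_1^\top Gx_1]=-2\,\mathbb E(Q/d)^2+O(\omega)=-2(\mathbb E\mathsf m)^2+o(1).$$

The equation $2m^2+zm+1=0$ has exactly one root in the closed upper half-plane. That root is the Stieltjes transform of the semicircle law on $[-2\sqrt2,2\sqrt2]$, which proves the convergence.

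**Step 2: The initial direction.** By orthogonal invariance of the data, we may take $u_0$ uniform on the sphere and independent of the data. Since $\|S\|\le C$ with probability tending to one, Chebyshev's inequality gives, for each fixed $k\ge0$,

$$\langle g,S^ku_0\rangle=O_{\mathbb P}(\omega/\sqrt d),\qquad u_0^\top S^ku_0=d^{-1}\operatorname{tr}S^k+O_{\mathbb P}(d^{-1/2})=\int x^k\,d\mu+o_{\mathbb P}(1).$$

The power series of $e^{sS}$ converges uniformly for $s\le2H$ and $\|S\|\le C$. Also $\|e^{sS}u_0\|\ge e^{-Cs}$. Both claims follow. ∎

### C.3 Proof of Proposition 6.4

Constants here may depend on $K$. Write $z_t=(\alpha_t,\beta_t)$, and let $\varphi$ be the population update of this pair. It extends to a smooth odd map on $\mathbb R\times(-1,1)$. By the expansions in A.1,

$$D\varphi(z)=I-\mathsf H(z)+O(\|z\|^4),\qquad\mathsf H=\begin{pmatrix}B+3\kappa A&2\alpha\beta\\2\alpha\beta&A\end{pmatrix},\qquad\det\mathsf H=3A(\kappa A-B).$$

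For $t\le T$, Fact 5.2 and (2) give $\bar\alpha_t\asymp\|\bar z_t\|\asymp(t+1)^{-1/2}$.

If $\bar B_t\le\bar A_t$, then $\mathsf H(\bar z_t)$ is positive semidefinite. Otherwise $\bar r_t<1$ and $\bar A_t<\beta_0^2\le a_*$. Proposition 4.2 then gives $\bar B_t\le Cb^2$, so $\|\mathsf H(\bar z_t)\|\le Cb^2$. In both cases, on the ball of radius $T^{-1/2}$ around $\bar z_t$,

$$\|D\varphi\|\le1+\eta_t,\qquad\eta_t=C\big(b^2+(t+1)^{-1/2}T^{-1/2}+(t+1)^{-2}\big).$$

Note that $\sum_{t\le T}\eta_t\le C$.

While $z_t$ stays in this ball, (5) gives

$$e_t:=\|M_n-M\|+|N_n-N|\le C\omega(t+1)^{-1/2}+CL\omega(t+1)^{-1},$$

and $\|z_{t+1}-\bar z_{t+1}\|\le(1+\eta_t)\|z_t-\bar z_t\|+e_t$. Thus, up to and including the first exit,

$$\|z_t-\bar z_t\|\le C\omega\sqrt T+CL\omega\log n=o(\sqrt\omega).$$

Since $\sqrt\omega\ll T^{-1/2}$, there is no exit by time $T$.

Finally, $M(\theta^t,\nu_t)$ is a positive multiple of $\theta^t$. So $\|u_{t+1}-u_t\|\le2e_t/\alpha_{t+1}$, and these terms sum to $O(\omega T+L\omega\sqrt T)=o(1)$. ∎

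## D Proof of Theorem 6.1

Let $\mathsf y$ solve $\mathsf y'=2\kappa-2q\mathsf y$ with $\mathsf y(0)=0$. As $s\to\infty$, we have $q(s)\to\lambda$, and hence $\mathsf y(s)\to\kappa/\lambda$. Therefore

$$\Lambda(s):=\frac{q(s)}{2\mathsf y(s)}-\frac\kappa{4\mathsf y(s)^2}\longrightarrow\frac{\lambda^2}{4\kappa}.$$

The limit is $2/3$ for 2MLR and $1$ for 2GMM. Fix an absolute constant $H$ with $\Lambda(H)>0.6$.

We work on events of probability tending to one on which Propositions 6.2 and 6.3 hold for this $H$, with deterministic $o(\cdot)$ bounds. The rest of the proof is deterministic.

### D.1 Below Threshold

**Step 1: The imbalance becomes negligible.** Fix $\epsilon>0$ and put $t=\lceil\epsilon/\omega\rceil$, so that $\bar A_t\le C\omega/\epsilon$. Suppose that $\bar B_t\ge c\omega$ along a subsequence. Then $\bar r_t$ is bounded, and Proposition 4.2 gives $b^2\ge c'\omega$. This contradicts $b\ll\sqrt\omega$, so $\bar B_t=o(\omega)$.

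Letting $\epsilon\to0$ slowly, we obtain $T$ with $\omega^{-3/4}\le T\ll1/\omega$ and $\bar\beta_T=o(\sqrt\omega)$. Proposition 6.4 gives

$$\beta_T=o(\sqrt\omega),\qquad u_T=u_0+o(1),\qquad A_t\asymp\frac1{t+1}\gg\omega\quad(t\le T).\tag{11}$$

**Step 2: EM follows the power iteration.** Let $t^*$ be the first $t\ge T$ with $A_t>\omega^{2/3}$ or $|\beta_t|>\min(\alpha_t,\sqrt\omega)$. For $T\le t<t^*$, we have $A_t^2=o(\omega)$ and $L\alpha_t=o(1)$. So (5) and (10) give

$$\begin{aligned}\theta^{t+1}&=(1-\kappa A_t-B_t)\theta^t+W\theta^t+\beta_tg+o(\omega\alpha_t),\\|\beta_{t+1}|&\le|\beta_t|+|\langle g,\theta^t\rangle|+o(\omega\alpha_t).\end{aligned}\tag{12}$$

Put $Y_t=\omega/A_t$. Taking squared norms in the first line and inverting,

$$Y_{t+1}=Y_t+2\kappa\omega-2Y_t\Big[u_t^\top Wu_t+O\big(B_t+\omega|\beta_t|/\alpha_t\big)+o(\omega)\Big].\tag{13}$$

The bracket is $O(\omega)$, and $Y_T\asymp\omega T$. Hence $Y_t\asymp\omega t$ for $T\le t\le\min(t^*,H/\omega)$. On this range, $\alpha_t\asymp t^{-1/2}$, so $c\omega\le A_t\le C\omega^{3/4}$.

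Let $D_t=\|u_t-\tilde u_t\|$ and $Z_t=|\beta_t|/\sqrt\omega$. Both are $o(1)$ at time $T$, by (11) and $\omega T\to0$. The map $P(u)=(I+W)u/\|(I+W)u\|$ is $(1+C\omega)$-Lipschitz on the unit sphere. We have $\tilde u_{t+1}=P(\tilde u_t)+O(\omega^2)$, while (12) gives $u_{t+1}=P(u_t)+O(\omega Z_t)+o(\omega)$. Proposition 6.3 gives $|\langle g,u_t\rangle|\le C\omega D_t+o(\omega)$. Therefore

$$D_{t+1}\le(1+C\omega)D_t+C\omega Z_t+o(\omega),\qquad Z_{t+1}\le Z_t+C\sqrt{\omega/t}\,\big(D_t+o(1)\big).$$

The sum $\sum_{1\le t\le H/\omega}(\omega+\sqrt{\omega/t})$ is bounded. The discrete Gronwall inequality gives $D_t+Z_t=o(1)$ for $T\le t\le\min(t^*,H/\omega)$. Neither exit condition can hold on this range, so $t^*>H/\omega$.

By Proposition 6.3, (13) now reads

$$Y_{t+1}-Y_t=2\omega\big(\kappa-q(\omega t)Y_t\big)+o(\omega),\qquad Y_T=o(1).$$

This is Euler's scheme for $\mathsf y$. Thus $Y_t=\mathsf y(\omega t)+o(1)$ uniformly on $[T,H/\omega]$. Together with (11), this shows that $\min_{t\le H/\omega}A_t\asymp\omega$, with absolute constants. In particular, the upper bound in the theorem holds.

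**Step 3: The likelihood excludes small errors at all later times.** At $t=\lfloor H/\omega\rfloor$, (6) gives

$$\ell_n(\theta^t,\nu_t)=(\Lambda(H)+o(1))\,\omega^2>0.6\,\omega^2.$$

For every $(\theta,\beta)$, we have $\beta\langle g,\theta\rangle-\frac12BA\le\frac12\|g\|^2$. So for a small absolute constant $c>0$, (6) also gives

$$\sup_{\|\theta\|^2\le c\omega,\ \nu\in\mathbb R}\ell_n(\theta,\nu)\le\big(\tfrac12+Cc+o(1)\big)\omega^2<0.55\,\omega^2.$$

EM never decreases $\ell_n$. Hence $A_t>c\omega$ for all $t\ge\lfloor H/\omega\rfloor$. ∎

### D.2 Above Threshold

**Step 1: The weights settle.** For each fixed $K$, Proposition 6.4 applies with $T=\lfloor K/b^2\rfloor$, and $\bar\alpha_T\ge c_Kb\gg\sqrt\omega$. Let $K\to\infty$ so slowly that the conclusions of that proposition persist, $\bar\alpha_T\ge\sqrt\omega$, and $K\le\log(b^2/\omega)$. Fact 5.2 gives $\bar A_T\le Cb^2/K$. With (2), we obtain

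$$\beta_T=(1+o(1))b,\qquad\alpha_T=o(b),\qquad u_T=u_0+o(1),\qquad\min_{t\le T}\alpha_t\ge\tfrac12\sqrt\omega.$$

Put $p=g/b$ and $\psi_t=\theta^t-p$. Then $\|p\|=(1+o(1))\omega/b=o(\sqrt\omega)$. Thus $\alpha_t\gg\|p\|$ for $t\le T$, and $\psi_T$ has norm $o(b)$ and direction $u_0+o(1)$.

**Step 2: Contraction to $p$.** Fix a small $\delta>0$, and consider the times $t\ge T$ before one of the bounds $|\beta_t-b|\le\delta b$ and $\alpha_t\le\delta b$ fails. By (10), $M(\theta^t,\nu_t)=\gamma_t\theta^t$ with $\gamma_t=1-b^2(1+O(\delta))$. By (5),

$$\psi_{t+1}=\gamma_t\psi_t+(\gamma_t-1+b\beta_t)\,p+\zeta_t,\qquad\|\zeta_t\|\le C\omega\alpha_t(1+L\alpha_t).\tag{14}$$

The coefficient of $p$ is $O(\delta b^2)$, and $\omega(1+Lb)=o(b^2)$. Therefore

$$\|\psi_{t+1}\|\le(1-b^2/2)\|\psi_t\|+(C\delta+o(1))\,b^2\|p\|,\tag{15}$$

and so

$$\|\psi_t\|\le e^{-b^2(t-T)/2}\|\psi_T\|+(C\delta+o(1))\|p\|.\tag{16}$$

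For the weights, (5) and $L\omega\le b$ give

$$|\beta_{t+1}-\beta_t|\le CbA_t+C\omega\alpha_t\le C'bA_t+C'\omega^2/b.$$

By (16), the total change up to time $T_2$ is at most

$$C\|\psi_T\|^2/b+CT_2\,\omega^2/b=o(b).$$

Also $\alpha_t\le\|\psi_t\|+\|p\|=o(b)$. Thus neither bound fails by time $T_2$, and (14)–(16) hold with $\delta=o(1)$.

Since $T_1-T\ge2b^{-2}\log(b^2/\omega)$, (16) gives $\psi_t=o(\|p\|)$ on $[T_1,T_2]$. This proves the claim about the maximum.

**Step 3: No earlier iterate is better.** Fix $\epsilon>0$. Let $t_\epsilon\le T_1$ be the first $t\ge T$ with $\|\psi_t\|<\epsilon\|p\|$. By (15), this inequality persists through $T_2$. So $\alpha_t\ge(1-\epsilon)\|p\|$ on $[t_\epsilon,T_2]$.

For $T\le t<t_\epsilon$, we have $\|\psi_{t+1}\|\le(1-b^2/4)\|\psi_t\|$ and $\alpha_t\le(1+1/\epsilon)\|\psi_t\|$. By (14), the direction of $\psi_t$ changes in total by at most

$$\sum_{T\le t<t_\epsilon}\Big[o(b^2)\frac{\|p\|}{\|\psi_t\|}+C_\epsilon\,\omega\big(1+L\|\psi_t\|\big)\Big]\le\frac{o(1)}\epsilon+C_\epsilon\Big(\omega T_1+\frac{L\omega}b\Big)=o(1).$$

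Hence $\theta^t$ lies on a line through $p$ with direction $u_0+o(1)$. Proposition 6.3 at $t=0$ gives $\langle p,u_0\rangle=o(\|p\|)$. That line is therefore at distance $(1-o(1))\|p\|$ from the origin. Since $\epsilon$ was arbitrary, $\min_{t\le T_2}\alpha_t=(1+o(1))\,\omega/b$. ∎

## E Proof of Theorem 7.1

By Fact 5.2, we can fix $s$ with $A_s\le a_*$ for all $\beta_0\in[0,1/2]$. Fact 4.1 gives $A_s\asymp1$ and $B_s\asymp\beta_0^2$, so $r_s\asymp\beta_0^{-2}$.

(a) Here $\kappa(u)=\mathbb E\langle x,u\rangle^4\ge1$. Proposition 4.2 with $\kappa=1$ gives $\log b^2\ge-C/\beta_0^2$.

(b) By symmetry, assume $\theta^0_1>\theta^0_j\ge0$ for all $j\ge2$. Let $U$ be uniform on $[-1,1]$ and independent of $(x,y)$. Put

$$Z_1=U\theta_1+\sum_{k\ne1}x_k\theta_k,\qquad Z_{1j}=U(\theta_1-\theta_j)+\sum_{k\ne1,j}x_k\theta_k.$$

Average over $x_1$, and over $(x_1,x_j)$, and write each difference of $\tanh$ values as an integral. The coordinates of $M$ then satisfy

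$$M_1=\theta_1\,\mathbb E[y^2\operatorname{sech}^2(\nu+yZ_1)],\qquad M_1-M_j=(\theta_1-\theta_j)\,\mathbb E[y^2\operatorname{sech}^2(\nu+yZ_{1j})].$$

The analogue of the first formula holds for every coordinate. So $\theta_1^t>\theta_j^t\ge0$ for all $t$.

For either symmetric variable $Z\in\{Z_1,Z_{1j}\}$, Taylor's theorem gives

$$\mathbb E[y^2\operatorname{sech}^2(\nu+yZ)]=(1-B)\big(1-3\,\mathbb EZ^2+O(\Delta)\big).$$

A direct computation gives $3\mathbb EZ_1^2-3\mathbb EZ_{1j}^2=2\theta_j(\theta_1+\theta_j)$. Hence the gap $\Gamma_t=1-\theta_j^t/\theta_1^t\in(0,1]$ satisfies

$$\log(\Gamma_{t+1}/\Gamma_t)\ge2(\theta_j^t)^2-C\Delta_t\qquad(t\ge s).$$

The quantity $\Gamma_s$ is positive and continuous in $\beta_0\in[0,1/2]$, so it is bounded below. Summing gives $\sum_{t\ge s}(\theta_j^t)^2\le C$, uniformly in $\beta_0$. Since $\kappa(u)=3-2\sum_ku_k^4\le1+4(1-u_1^2)$, we obtain

$$\sum_{t\ge s}(\kappa_t-1)A_t\le4\sum_{t\ge s}\sum_{j\ge2}(\theta_j^t)^2\le C.$$

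Put $\eta_t=2(\kappa_t-1)A_t+C\Delta_t\ge0$, so that $\sum_{t\ge s}\eta_t\le C$. By (8),

$$r_{t+1}\ge e^{-\eta_t}(1-B_t)^2r_t\ge e^{-\eta_t}r_t-2A_t.$$

Part (a) gives $r_t\to0$. Iterating the last inequality therefore yields $\sum_{t\ge s}A_t\ge cr_s\ge c'\beta_0^{-2}$. By (3), $\log(1/b)\ge c'\beta_0^{-2}-C$. Together with $\log(1/b)\ge\log2$, this proves the claim. ∎
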